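# Learning Distribution Grids from Voltages under Arbitrarily Correlated Injections and Missing Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a distribution grid from nodal voltages rest on two idealizations: injections at different nodes are uncorrelated, or nearly so, and power flow is linear. This paper removes both and determines how much of a radial grid can then be learned. Suppose each injection has variance at most $\sigma^2$, of which a part $\lambda$ is its own, while the remainder is correlated across nodes in an arbitrary and unknown way. We show that voltage phasors determine exactly which meters are fed by each line that feeds more than $C\sigma^2/\lambda$ of them, where $C$ does not depend on the size or depth of the grid. This resolution is optimal up to a constant factor on every grid. The algorithm runs in polynomial time, needs only coarse bounds on impedances and injections, and tolerates adversarial meter errors and connected groups of missing nodes of bounded size. Under the exact AC equations it needs $O(\log n)$ snapshots for $n$ nodes, even for non-stationary loads. When all nodes are metered and the correlation is below a size-independent level, the whole tree is recovered. In contrast, pairwise correlations of order $1/n$ can defeat every method that uses voltage magnitudes alone.

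## I. Introduction

A distribution grid is operated as a tree that carries power from a substation to its customers. Switching changes this tree, and the operator's records are often out of date. Since few lines are monitored, there is much interest in inferring the tree from voltages recorded at some of the nodes.

Some assumption on the injections is unavoidable in this problem, because any voltages can be explained by any tree with suitable injections. The standard assumption is that injections at different nodes are uncorrelated. Customers, however, share the weather, the time of day and the price of electricity, and nearby solar panels share the same clouds. These correlations accumulate. If each pair of loads has correlation $\varrho$, the common part dominates the flow on every line that feeds more than about $1/\varrho$ customers. In this paper we ask what voltages reveal when the correlation is left unrestricted.

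### A. Prior Work

For uncorrelated injections and linear power flow models, the topology has been estimated from the inverse covariance of voltages [2], by a minimum spanning tree [3] and by sparse regression [4]. A survey is given in [5].

Our starting point is the work of Deka, Chertkov and Backhaus [1]. They use ordered trends in $\phi_{ab}$, the variance of the difference of voltage magnitudes at nodes $a$ and $b$. They recover a fully observed tree of depth $d$ from $O(d^4n^2\log n)$ samples. They also locate non-adjacent missing nodes, given the impedances of all candidate lines and the injection statistics at the observed nodes. They leave correlated injections, and the largest correlation that can be tolerated, as open problems. Park et al. [6] allow all interior nodes to be missing, again for uncorrelated injections, and require either similar side information or injection samples. Methods that measure currents [7] or perturb the injections [8] solve a different problem, in which the inputs are known.

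Two papers come closest to ours. Deka, Talukdar, Chertkov and Salapaka [9] bound the small cross-correlations under which inverse covariance tests remain correct, in the linearized model with all nodes metered. Deka, Doddi, Misra and Salapaka [10] use a sign-constrained regression to find zero-injection nodes and their neighbors. That step does not need uncorrelated injections, although their recovery of the other lines does. We borrow from [10] the idea of testing Kirchhoff's law by such a regression.

### B. Technical Contribution

We assume only that each injection is bounded and has some variation of its own. Kirchhoff's law at a node then gives a small residual, whatever the correlations. A wrong guess of the node's neighbors can leave the flow of a whole subtree in the residual, and the individual parts of that flow cannot cancel. Many wrong guesses still give small residuals, but we show that they obey a maximum principle. Large subtrees therefore appear as strongly connected components of a directed graph built from the data. This leads to the following results.

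1. Under arbitrary correlation, we recover every downstream set with more than $C\sigma^2/\lambda$ meters and never output a false one (Theorem 1). This remains true with adjacent missing nodes of any degree, in groups of bounded size (Theorem 3).
2. Below a correlation level that does not depend on $n$, we recover a fully observed tree completely (Theorem 2).
3. Both guarantees hold under non-linear AC power flow with $O(\log n)$ snapshots (Theorem 4 and Corollary 1).
4. The resolution $\sigma^2/\lambda$, the use of phases and a restriction on the missing nodes are each necessary (Theorems 5–7). In particular, the worst-case correlation tolerated by any method based on magnitudes, including the spanning tree method of [1], [3], is $O(1/n)$.

Section II sets up the model. Section III develops the residual tests and treats grids without missing nodes, and Section IV adds missing nodes. Section V gives the sample complexity and Section VI the impossibility results. Section VII concludes.

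## II. Distribution Grid: Structure, Power Flows and Measurements

**Structure:** The grid is a tree $\mathcal T$ with degrees at most $\Delta$, where $\Delta\ge2$. Its root $0$ is the substation and has degree one. The other $n$ nodes form the set $\mathcal V$. We write $\mathcal P^a$ for the set of lines between $a$ and the root, and $\mathcal D^a$ for the set of descendants of $a$, including $a$. The set $\mathcal V$ is divided into observed nodes $\mathcal O$ and missing nodes $\mathcal M$.

We call $\mathcal O^a=\mathcal D^a\cap\mathcal O$ a *downstream set*. It lists the meters fed by the line above $a$. Any two downstream sets are nested or disjoint, so a family of them is itself a tree. If $\mathcal M$ is empty, the family of all downstream sets determines $\mathcal T$. We write $\mathbf 1_A$ and $\mathbf 1_a$ for the indicator vectors of a set and of a node.

**Assumption 1:** Every connected set of missing nodes has at most $h$ nodes. In suitable units, every line impedance lies in
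$$\mathcal Z=\{z:\ 1\le|z|\le\kappa,\ \ \alpha_0\le\arg z\le\alpha_0+\alpha\},\qquad\text{where }(h+1)\alpha<\pi/2 .$$

Without missing nodes we take $h=0$. The angle condition then holds for any lines with positive resistance and reactance.

**Power Flow Model:** Let $V_a$ be the voltage phasor and $I_a$ the injected current at node $a$. Kirchhoff's law and its inverse on a tree read
$$I_a=\sum_{b\sim a}\frac{V_a-V_b}{z_{ab}},\qquad V_a-V_0=\sum_{d\in\mathcal V}Z(a,d)I_d,\qquad Z(a,d)=\sum_{f\in\mathcal P^a\cap\mathcal P^d}z_f. \tag{1}$$
Let $s_a=p_a+\hat\imath q_a$ be the injected power. The exact AC power flow (AC-PF) is (1) with $I_a=(s_a/V_a)^*$. The linear model of [1] (LC-PF) is (1) with $I_a=s_a^*$ and $V_a-V_0=v_a+\hat\imath\theta_a$, where $v$ and $\theta$ are the deviations in magnitude and phase. Sections III and IV use only (1), so they apply to both models.

**Measurements:** We receive $N$ snapshots of readings $\tilde V_a$, $a\in\mathcal O$. For a signal $X(1),\dots,X(N)$, let
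$$\|X\|^2=\min_{x\in\mathbb C}\frac1N\sum_{j=1}^N|X(j)-x|^2$$
be its empirical variance. Put $k=\Delta(1+h\Delta)$. Let $\Psi$ be the set of vectors $Zc$, where $c\in\mathbb C^{\mathcal V}$ has at most $3k^2$ nonzero entries.

**Assumption 2:** For some $\eta\ge0$ and $0<\lambda\le\sigma^2$:

(a) $\|I_d\|\le\sigma$ for all $d\in\mathcal V$, and $\|\tilde V_a-V_a\|\le\eta$ for all $a\in\mathcal O$;

(b) $\big\|\sum_d\psi(d)I_d\big\|^2\ge\lambda\sum_{d\in\mathcal O}|\psi(d)|^2$ for all $\psi\in\Psi$.

This is a deterministic condition on the recorded data. Section V derives it from a model of the loads. Outside Section V, one may equally read $\|\cdot\|$ as the standard deviation of a random variable. In that reading, (b) holds whenever the covariance of $I$ is $\lambda\,\mathrm{Id}$ plus an arbitrary positive semidefinite matrix. For example, equal variances and a correlation of $0.9$ between every pair of nodes give $\sigma^2/\lambda=10$, for every $n$.

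The meter errors may depend on the injections. The substation voltage may fluctuate and need not be measured. The algorithms are given only the bounds $\Delta,h,\mathcal Z,\sigma,\lambda,\eta$. From these they compute
$$\gamma=\frac{\cos((h+1)\alpha)}{\kappa(\kappa\Delta)^h},\qquad w=2k+2h\kappa k^2,$$
$$\tau=(1+h\Delta+h\kappa k^2)\sigma+w\eta,\qquad m=\frac{(\tau+w\eta)^2}{\lambda\gamma^2}. \tag{2}$$
Note that $1\le m=O((\sigma+\eta)^2/\lambda)$, with a constant depending only on $\Delta,h,\kappa,\alpha$. We call a node $u$ *heavy* if $|\mathcal O^u|>m$.

## III. Properties of Voltage Residuals

Our tests use weights from the compact convex set
$$\mathcal Y=\{y\in\mathbb C:\ |y|\le1,\ \ \mathrm{Re}(yz)\ge\gamma\text{ for all }z\in\mathcal Z\}.$$
The first lemma is Kron reduction [11] with bounds on its coefficients. It is proved in Appendix A. For $h=0$ it is just (1).

**Lemma 1.** Let $M\subseteq\mathcal M$ and $a\in\mathcal V\setminus M$. Let $\mathcal N_M(a)$ be the set of other nodes outside $M$, possibly including the root, that are joined to $a$ by a path whose interior lies in $M$. Then $|\mathcal N_M(a)|\le k$, and
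$$\sum_{b\in\mathcal N_M(a)}y_{ab}(V_a-V_b)=J_a,\qquad y_{ab}\in\mathcal Y,\qquad\|J_a\|\le(1+h\Delta)\sigma. \tag{3}$$
If $b$ is adjacent to $a$, then $y_{ab}=1/z_{ab}$.

A *star* $(a,S)$ consists of a center $a\in\mathcal O$ and a nonempty set $S\subseteq\mathcal O\setminus\{a\}$ of at most $k$ nodes. Given a star and at most $k^2$ *correction pairs* $(e_l,e_l')$ of observed nodes, consider the convex program
$$\min_{y_b\in\mathcal Y,\ |\zeta_l|\le h\kappa}\ \Big\|\sum_{b\in S}y_b(\tilde V_a-\tilde V_b)+\sum_l\zeta_l(\tilde V_{e_l}-\tilde V_{e'_l})\Big\|. \tag{4}$$
The star *passes* with these pairs if the minimum is at most $\tau$. It is *balanced* if it passes with no pairs. The absolute values of the coefficients of the readings in (4) sum to at most $w$, so meter errors change the residual by at most $w\eta$.

For $D\subseteq\mathcal O$, let $\Gamma(D)$ be the directed graph on $D$ with an arc $a\to b$ whenever some balanced star $(a,S)$ has $b\in S\subseteq D$.

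For a node $u$, define the *$u$-level* of a node $a$ as $|\mathcal P^a\cap\mathcal P^u|$. It records where the path to $a$ leaves the path to $u$. The first part of the next lemma shows that $\Gamma$ has enough arcs. The second part is the maximum principle that limits the false ones.

**Lemma 2.** Under Assumptions 1 and 2, the following hold.

1. Let $x$ be observed, and let $u$ be a child of $x$ with $\mathcal O^u\ne\emptyset$. In $\Gamma(\mathcal O^u\cup\{x\})$, the set $\mathcal O^u$ is strongly connected and each of its nodes reaches $x$.
2. Let $u$ be heavy, and let a star $(a,S)$ with $a\notin\mathcal O^u$ pass. Suppose each of its correction pairs consists of two nodes outside $\mathcal O^u$ of equal $u$-level. If the $u$-level of $a$ is the smallest or the largest in $S\cup\{a\}$, then all nodes of $S$ have the same $u$-level as $a$.

*Proof.* 1) For $a\in\mathcal O^u$ we have $\mathcal N_{\mathcal M}(a)\subseteq\mathcal O^u\cup\{x\}$. By (3), the star $(a,\mathcal N_{\mathcal M}(a))$ is balanced. Follow the path in $\mathcal T$ from $a$ to any node of $\mathcal O^u\cup\{x\}$. Each observed node on it has an arc to the next observed node, which proves the claim.

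2) Take minimizing weights in (4) and replace $\tilde V$ by $V$. The resulting signal has norm at most $\tau+w\eta$. It involves at most $1+k+2k^2\le3k^2$ nodes, and its coefficients sum to zero. By (1) it equals $\sum_d\psi(d)I_d$ for some $\psi\in\Psi$. Assumption 2(b) gives
$$\sum_{d\in\mathcal O}|\psi(d)|^2\le\gamma^2m. \tag{5}$$

Let $d\in\mathcal O^u$. For an observed node $e\notin\mathcal O^u$ we have $\mathcal P^e\cap\mathcal P^d=\mathcal P^e\cap\mathcal P^u$, so $Z(e,d)$ depends only on the $u$-level of $e$. The correction pairs thus contribute nothing to $\psi(d)$, and
$$\psi(d)=\sum_{b\in S}y_b\big(Z(a,d)-Z(b,d)\big).$$
If $b$ has the level of $a$, its term is zero. If $b$ has a smaller level, the bracket is a nonempty sum of line impedances, and the term has real part at least $\gamma$. If $b$ has a larger level, which includes the case $b\in\mathcal O^u$, the real part is at most $-\gamma$.

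By hypothesis, the last two cases do not both occur. If either occurs, then $|\psi(d)|\ge\gamma$ for all $d\in\mathcal O^u$. This contradicts (5), since $|\mathcal O^u|>m$. ∎

Lemma 2 does not identify the neighbors of a node. It does show that, within a subtree, arcs can leave a heavy branch but cannot enter it. This is enough for the following algorithm.

**Algorithm 1: Learning without missing nodes**

*Input:* readings at all nodes and the constants (2) with $h=0$. *Output:* a family $\mathcal F$ of sets.

1. Put $\mathcal F=\{\mathcal V\}$.
2. For each $D\in\mathcal F$ not yet processed, add to $\mathcal F$ every strongly connected component of $\Gamma(D)$ that has more than $\Delta m$ nodes.

**Theorem 1.** Let $\mathcal O=\mathcal V$, and let Assumptions 1 and 2 hold. The output of Algorithm 1 consists exactly of $\mathcal V$ and the sets $\mathcal D^a$ with $|\mathcal D^a|>\Delta m$. For $\eta=0$ this threshold equals
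$$\frac{\Delta\kappa^2}{\cos^2\alpha}\cdot\frac{\sigma^2}{\lambda}.$$

*Proof.* Let $D=\mathcal D^t$, and let $u$ be a heavy child of $t$. By Lemma 2(1), $\mathcal D^u$ is strongly connected in $\Gamma(D)$. The nodes of $D\setminus\mathcal D^u$ are exactly those of smallest $u$-level in $D$. By Lemma 2(2), none of them has an arc into $\mathcal D^u$. Hence $\mathcal D^u$ is a strongly connected component.

At most $1+(\Delta-1)m\le\Delta m$ nodes of $D$ lie outside these components. The components with more than $\Delta m$ nodes are therefore exactly the sets $\mathcal D^u$ of that size with $u$ a child of $t$. Induction from the child of the root completes the proof. ∎

**Computational Complexity:** There are $O(n^{\Delta+1})$ stars, and each requires one convex program in at most $\Delta$ complex variables. At most $n$ sets are then processed. If a list of candidate lines is available, as in [1], only stars made of candidate lines need to be tested.

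Theorem 5 will show that the remaining small subtrees cannot be resolved under Assumption 2. They can be resolved when the correlated part of each injection is a small constant fraction of it.

**Theorem 2.** In the setting of Theorem 1, let $\eta=0$ and let $V_0$ be measured. Put $L=\Delta^3m$ and $\rho=\big(\lambda/(4\kappa^2\sigma^2L^2)\big)^2$. Suppose there are numbers $\lambda_d\ge\lambda$, which need not be known, such that
$$\Big\|\sum_d\psi(d)I_d\Big\|^2\ge\sum_d\lambda_d|\psi(d)|^2\quad(\psi\in\Psi),\qquad\|I_d\|^2\le\lambda_d+\rho\sigma^2\quad(d\in\mathcal V). \tag{6}$$
Then $\mathcal T$ can be recovered exactly in time $n^{\Delta+O(1)}$.

The procedure and its proof are in Appendix B. Condition (6) covers every covariance $\mathrm{diag}(\lambda_d)+U$ with $U\succeq0$ and $U(d,d)\le\rho\sigma^2$. Since $\rho$ does not depend on $n$, the operator norm of $U$ may grow linearly with $n$. If the impedances of the recovered lines are known, (1) also gives all injections and hence their cross-covariances.

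## IV. Learning with Missing Nodes

Suppose the top node $t$ of a subtree is missing. Kirchhoff's law at the highest meters of a branch then involves the unknown voltage $V_t$, and the branch need not be strongly connected. We can extrapolate $V_t$ from a different branch, using voltage differences there as correction pairs. The difficulty is that the branches are not yet known, and arbitrary correction pairs would destroy the maximum principle. We need a way to certify from the data that a pair is harmless.

Call a set $C\subseteq\mathcal O$ a *basin* if some node of $C$, its *sink*, can be reached in $\Gamma(C)$ from every node of $C$.

**Lemma 3.** Under Assumptions 1 and 2, let $u$ be heavy and let $C$ be a basin disjoint from $\mathcal O^u$. Then all nodes of $C$ have the same $u$-level.

*Proof.* By Lemma 2(2), an arc of $\Gamma(C)$ that starts at the largest level in $C$ ends at that level. The sink therefore has the largest level. By the same argument it has the smallest. ∎

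For $G\subseteq D\subseteq\mathcal O$, define the graph $\Gamma_G(D)$ in the same way as $\Gamma(D)$, except that a star may now pass with correction pairs. The two nodes of each pair must lie in a common basin contained in $D\setminus G$. Every arc of $\Gamma(D)$ is an arc of $\Gamma_G(D)$.

**Algorithm 2: Learning with missing nodes**

*Input:* readings at $\mathcal O$ and the constants (2). *Output:* a family $\mathcal F$ of sets.

1. Put $\mathcal F=\{\mathcal O\}$.
2. Take $D\in\mathcal F$ not yet processed. Find the strongly connected components $G$ of $\Gamma(D)$ with $|G|>km$.
3. For each such $G$, add to $\mathcal F$ the strongly connected component of $\Gamma_G(D)$ that contains $G$.
4. Repeat from Step 2 until every member of $\mathcal F$ has been processed.

**Theorem 3.** Under Assumptions 1 and 2, every set output by Algorithm 2 is a downstream set of $\mathcal T$. Every downstream set with more than $k^2m$ nodes is output.

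*Proof.* Let $D$ be a downstream set and let $t$ be the lowest common ancestor of its nodes, so that $D=\mathcal O^t$. We show that Step 3 adds only sets $\mathcal O^g$ with $g$ a child of $t$, and that it adds all such sets with more than $k^2m$ nodes. The theorem then follows by induction from $D=\mathcal O$.

If $t$ is observed, put $X=\{t\}$. Otherwise, let $H$ be the connected component of $t$ in $\mathcal M\cap\mathcal D^t$, and let $X$ be the set of observed children of nodes of $H$. In the second case $|X|\le h\Delta$, and in both cases $|X|\le k/\Delta$.

Call a nonempty set $\mathcal O^u$ a *piece* if $u$ is a child of a node of $X$. The set $D$ is the disjoint union of $X$ and at most $(\Delta-1)|X|$ pieces. By Lemma 2(1), each piece is strongly connected in $\Gamma(D)$.

*Step 1: locating $G$.* Let $G$ be a component of $\Gamma(D)$ with $|G|>km$. The set $X$ and the pieces of size at most $m$ together have at most $|X|(1+(\Delta-1)m)\le km$ nodes. So $G$ meets, and therefore contains, a piece $\mathcal O^u$ with $u$ heavy. Let $g$ be the child of $t$ with $u\in\mathcal D^g$, and put $B=\mathcal O^g$.

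*Step 2: no arc of $\Gamma_G(D)$ enters $B$.* A basin in $D\setminus G$ is disjoint from $\mathcal O^u$. By Lemma 3, every permitted correction pair satisfies the hypothesis of Lemma 2(2). The nodes of $D\setminus B$ have $u$-level $|\mathcal P^t|$, and the nodes of $B$ have larger levels. Lemma 2(2) thus excludes every arc from $D\setminus B$ to $B$. In particular, $G\subseteq B$.

*Step 3: $B$ is strongly connected in $\Gamma_G(D)$.* If $t$ is observed, then $B$ is a piece and we are done. Let $t$ be missing. Since $t$ is the lowest common ancestor of $D$, there is a node $x'\in X\cap\mathcal D^{g'}$ for another child $g'$ of $t$. The path from $t$ to $x'$ has at most $h$ lines. Put $F_x=\sum_{d\in\mathcal D^x}I_d$. By (1),
$$V_{x'}-V_t=\sum_{x\in X\cap\mathcal D^{g'}}\zeta_xF_x+\sum_{d\in H\cap\mathcal D^{g'}}\zeta_dI_d,$$
where $\zeta_e=Z(x',e)-Z(t,t)$ has modulus at most $h\kappa$.

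The current $F_x$ flows from $x$ to its parent. Lemma 1 at $x$, with $M=\mathcal M\cap\mathcal D^x$, therefore gives $F_x=J_x-\sum_by_{xb}(V_x-V_b)$. The sum runs over at most $k$ nodes $b\in\mathcal O^x\setminus\{x\}$. Substituting,
$$V_t=V_{x'}+\sum_{x,b}\zeta_xy_{xb}(V_x-V_b)-J, \tag{7}$$
with $\|J\|\le h\kappa\sigma\big(h\Delta(1+h\Delta)+h\big)\le h\kappa k^2\sigma$.

There are at most $k^2$ pairs $(x,b)$ in (7). Each lies in the union of $x$ and one piece below $x$. By Lemma 2(1) this union is a basin, and it is contained in $\mathcal O^{g'}\subseteq D\setminus G$. All these pairs are thus permitted.

Now apply Lemma 1 with $M=\mathcal M\setminus\{t\}$ at any $a\in B$. Here $\mathcal N_M(a)\subseteq B\cup\{t\}$. If $t$ occurs in (3), replace $V_t$ by (7). The result is an expression of the form (4), with $x'$ in place of $t$ and with correction coefficients of modulus at most $h\kappa$. Its residual is at most $(1+h\Delta)\sigma+h\kappa k^2\sigma+w\eta=\tau$. Hence $a$ has an arc to every node of $\mathcal N_M(a)\cap B$. As in Lemma 2(1), these arcs make $B$ strongly connected.

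Steps 2 and 3 show that the algorithm adds exactly $B=\mathcal O^g$.

*Step 4: no large branch is missed.* Let $g$ be a child of $t$ with $|\mathcal O^g|>k^2m$. Since $|X|(1+(\Delta-1)km)\le k^2m$, some piece inside $\mathcal O^g$ has more than $km$ nodes. It lies in a component $G$ selected by the algorithm. The branch added for $G$ contains this piece, so it is $\mathcal O^g$. ∎

**Computational Complexity:** To find the largest basin with sink $e$, start from $C=D\setminus G$ and repeatedly delete the nodes that cannot reach $e$ in $\Gamma(C)$. This is the usual iteration for almost-sure reachability in Markov decision processes. Since $\Gamma(C)$ grows with $C$, no node of a basin with sink $e$ is ever deleted, and the final set is a basin. Algorithm 2 thus requires $n^{O(k^2)}$ convex programs of bounded size and graph searches. This is polynomial for fixed $\Delta$ and $h$.

**Meters at End-Users Only:** A missing node with a metered leaf child can be treated as observed. Merge the leaf into it, add their currents and use the reading of the leaf. This replaces $\sigma$ by $2\sigma$ and $\eta$ by $\eta+\kappa\sigma$. Assumption 2(b) is inherited, because $Zc$ takes the same value at the two merged nodes when $c$ vanishes at the leaf. So $h$ need only count missing nodes that have no metered leaf. If every interior node supplies a metered customer, Algorithm 1 applies with all interior nodes missing.

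## V. Sample Complexity under AC Power Flow

We now derive Assumption 2 from a model of the power injections. In the spirit of smoothed analysis [12], the load profiles are arbitrary apart from a random perturbation at each node.

**Assumption 3:** We have $V_0=1$ and $|s_d(j)|\le\bar s$ for all $d$ and $j$. There is a filtration $(\mathcal H_j)$ such that $s(j)$ is $\mathcal H_{j+1}$-measurable. Given $\mathcal H_j$, the injections $s_d(j)$, $d\in\mathcal V$, are independent, with variances at least $\mu_d>0$.

The history $\mathcal H_j$ may contain all earlier snapshots and all common causes acting at time $j$. The conditional means may be correlated, non-stationary or chosen by an adversary. Put
$$\mu=\min_d\mu_d,\qquad\Lambda=\big(\max_d\mu_d/\mu\big)^{1/2},\qquad\varepsilon=\bar s\max_a\sum_d|Z(a,d)|.$$
The loading $\varepsilon$ is the largest linearized voltage deviation that the injections could cause. For $\varepsilon<3/16$, define $\beta\in[0,1/3)$ by $\beta/(1+\beta)^2=\varepsilon$, and put $\chi=2\beta/(1-\beta)<1$.

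By a standard contraction argument [13], [14], recalled in Appendix C, AC-PF has a unique solution with $|V_a-1|\le\beta/(1+\beta)$ for all $a$. We take this solution as the operating state. The condition on $\varepsilon$ lets this bound on the voltage deviation approach 25%.

**Theorem 4.** Let Assumption 3 hold under AC-PF, with $\varepsilon<3/16$ and $\Lambda\chi<1$. Let $\delta,p_0\in(0,1)$. There is a constant $C$, depending only on $\delta$ and $R=\bar s/((1-\Lambda\chi)\sqrt\mu)$, such that the following holds. If $N\ge C\big(k^2\log(2n)+\log(1/p_0)\big)$, then with probability at least $1-p_0$,
$$\Big\|\sum_d\psi(d)I_d\Big\|^2\ge(1-\delta)(1-\Lambda\chi)^2\sum_d\mu_d|\psi(d)|^2\qquad\text{for all }\psi\in\Psi .$$

The condition $\Lambda\chi<1$ can always be met by lowering every $\mu_d$ to $\mu$.

**Corollary 1.** Let Assumptions 1 and 3 hold under AC-PF, with $\varepsilon<3/16$ and meter errors of norm at most $\eta$. With $O(\log(n/p_0))$ snapshots, the following hold with probability at least $1-p_0$.

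1. Algorithm 2 outputs only downstream sets, and outputs all of those with more than $C'(\bar s+\eta)^2/((1-\chi)^2\mu)$ nodes. Here $C'$ depends only on $\Delta,h,\kappa,\alpha$.
2. Suppose that $\mathcal O=\mathcal V$, that $\eta=0$, and that the conditional variances equal $\mu_d$. There is $c_0>0$, depending only on $\Delta,\kappa,\alpha$ and $\bar s^2/\mu$, with this property. If $\varepsilon\le c_0$ and each signal $j\mapsto\mathbb E[s_d(j)\mid\mathcal H_j]$ has norm at most $c_0\bar s$, then $\mathcal T$ is recovered exactly.

Both results are proved in Appendix C. None of the constants depends on the size or depth of the grid.

## VI. Limits of Learning from Voltages

We first show that the resolution of Theorems 1 and 3 has the right order on every grid, even with perfect meters at all nodes.

**Theorem 5.** Let $\mathcal T$ be any grid satisfying Assumption 1 with $\mathcal O=\mathcal V$. Let $a$ have parent $b\neq0$, and suppose $|\mathcal D^a|\le\sigma^2/(5\Delta^2\kappa^2\lambda)$. Let $\mathcal T'$ be obtained by exchanging the labels $a$ and $b$. Then $\mathcal D^a$ is not a downstream set of $\mathcal T'$, and there are voltage data for which both grids satisfy Assumption 2 with $\eta=0$.

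*Proof.* The exchange maps $\mathcal D^a$ to a set that contains $b$ but not its child $a$. That set is not a downstream set of $\mathcal T$, which gives the first claim.

Put $\nu=\mathbf 1_a-\mathbf 1_b$, so that $\Pi=\mathrm{Id}-\nu\nu^T$ is the exchange. The impedance matrix of $\mathcal T'$ is $\Pi Z\Pi$. Take $2n$ mutually uncorrelated signals $\xi_d,\xi'_d$ of variance $\lambda$, and let
$$V-V_0=Z\xi+\Pi Z\xi'.$$
With $W=Z^{-1}\Pi Z$, the currents are $\xi+W\xi'$ in $\mathcal T$ and $\Pi(\xi'+W\xi)$ in $\mathcal T'$. Up to the exchange, both have covariance $\lambda(\mathrm{Id}+WW^*)\succeq\lambda\,\mathrm{Id}$.

We have $W=\mathrm{Id}-(Z^{-1}\nu)(Z\nu)^T$. By (1), $Z\nu=z_{ab}\mathbf 1_{\mathcal D^a}$, and the entries of $Z^{-1}\nu$ have modulus at most $\Delta+1$. Each row of $W$ therefore has Euclidean norm at most
$$1+(\Delta+1)\kappa|\mathcal D^a|^{1/2}\le2\Delta\kappa|\mathcal D^a|^{1/2}.$$
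Every current has variance at most $5\Delta^2\kappa^2|\mathcal D^a|\lambda\le\sigma^2$. ∎

These data solve AC-PF exactly in both grids, with $s_d=V_dI_d^*$.

We turn to the role of phases. If all lines have the same ratio $x/r$ of reactance to resistance, the LC-PF magnitudes satisfy (1) with real impedances $r$ and currents $p+(x/r)q$. Theorems 1–3 then apply to magnitudes alone. For unequal ratios they fail, even at vanishing correlation.

**Theorem 6.** For $n\ge4$, consider LC-PF on the path $0,1,\dots,n$. Let the first three lines have impedances $2+\hat\imath$, $1+3\hat\imath$ and $2+\hat\imath$, and let all others have impedance $1+\hat\imath$. There is a vector $f\in\mathbb R^{2n}$ with entries $O(n^{-1/2})$ such that, for $(p,q)\sim\mathcal N(0,\mathrm{Id}+ff^T)$, the law of the magnitudes $v$ is unchanged when the labels $1$ and $2$ are exchanged.

*Proof.* Write $v=A(p,q)$ with $A=[\mathrm{Re}\,Z\ \ \mathrm{Im}\,Z]$. Put
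$$\nu=\mathbf 1_2-\mathbf 1_1,\qquad f_1=A^T\nu=(\mathbf 1_{\mathcal D^2},\,3\cdot\mathbf 1_{\mathcal D^2}),\qquad f_2=\frac{(\mathbf 1_{\mathcal D^3},\,-\mathbf 1_{\mathcal D^3})}{n-2}.$$
The Euclidean norm of $f_1$ is $\ell=\sqrt{10(n-1)}$. The differences $r-x$ along the path are $1,-2,1,0,0,\dots$, so $Af_2=-\nu$.

Let $f=f_1/\ell+\ell f_2$, whose entries are $O(n^{-1/2})$. Then $Af=Af_1/\ell-\ell\nu$, and $\nu^TAf=\ell-2\ell=-\ell$. The covariance $\Sigma=A(\mathrm{Id}+ff^T)A^T$ of $v$ satisfies
$$\Sigma\nu=Af_1-\ell Af=\ell^2\nu.$$
Hence $\Sigma$ commutes with the exchange $\mathrm{Id}-\nu\nu^T$. ∎

Here all pairwise correlations are $O(1/n)$, yet no amount of magnitude data identifies the downstream set $\mathcal D^2$, which has $n-1$ nodes. For large $n$, the same injections satisfy (6) with $\lambda_d=\lambda=2$ and $\sigma^2=3$. Phasors therefore determine the whole path.

Finally, the missing nodes cannot be left unrestricted.

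**Theorem 7.** Let a complete binary tree with unit impedances and $n_0\ge4$ leaves be attached to the root, and let only its leaves be observed. Let $\mathcal T'$ be obtained by exchanging the second and third of its four quarter subtrees. There are leaf voltages for which both grids satisfy Assumption 2 with $\sigma^2=10\lambda$ and $\eta=0$. Thus downstream sets with $n_0/2$ meters cannot be identified.

*Proof.* Let $Z_1,Z_2$ be the blocks of the two impedance matrices indexed by the leaves. Consider the three-dimensional space of vectors that are constant on each quarter and sum to zero. Both matrices preserve this space, and they agree on its orthogonal complement. On the space itself, summing the flows along a path shows that their eigenvalues are $n_0-1$ and, twice, $n_0/2-1$. Hence $Z_1^{-1}Z_2$ and $Z_2^{-1}Z_1$ have operator norm at most $3$.

Let the missing nodes inject nothing, and let the leaf voltages be $V_0+Z_1\xi+Z_2\xi'$, with $\xi,\xi'$ as in Theorem 5. In either grid, the covariance of the leaf currents lies between $\lambda\,\mathrm{Id}$ and $10\lambda\,\mathrm{Id}$. ∎

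## VII. Conclusions

Correlation between injections limits the resolution at which a radial grid can be learned from voltage phasors, and the limit is of order $\sigma^2/\lambda$ meters. Above that size, downstream sets are recovered exactly from logarithmically many AC snapshots, with missing nodes and without a model of the correlation.

The results are theoretical, and the constants have not been optimized. They grow exponentially in $h$, and we do not know whether the condition $(h+1)\alpha<\pi/2$ is necessary when nodes are missing. Meter errors coarsen the resolution once they exceed the voltage drop caused by one injection across one line. Lowering the degree of the running time and treating unbalanced multi-phase grids remain open.

## Appendix

### A. Proof of Lemma 1

All line admittances lie in one sector of angle $\alpha<\pi/2$. This sector is preserved by series and parallel combination. Moreover, a sum of numbers from such a sector has modulus at least that of each term.

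Let $H$ be a connected component of $M$. Its block of the admittance matrix is invertible, since after a rotation its real part is positive definite. For a neighbor $b$ of $H$, let $\omega_b(d)$, $d\in H$, be the voltages obtained when $b$ is held at $1$, the other neighbors are held at $0$, and $H$ injects nothing. Then $\sum_b\omega_b(d)=1$.

Moving away from $b$ along a line of admittance $y$ into a node of $H$ multiplies this voltage by $y/(y+y')$. Here $y'$ is the admittance of the network beyond that node. It is a sum of at most $\Delta-1$ terms from the sector, each of modulus at most $1$. The factor thus has modulus in $[1/(\kappa\Delta),1]$ and argument in $[-\alpha,\alpha]$. Each $\omega_b(d)$ is a product of at most $h$ such factors.

If $a$ is adjacent to $e\in H$, superposition and the symmetry of the admittance matrix give
$$\frac{V_a-V_e}{z_{ae}}=\sum_{b\ne a}\frac{\omega_b(e)}{z_{ae}}(V_a-V_b)-\sum_{d\in H}\omega_a(d)I_d.$$
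Put $y_{ab}=\omega_b(e)/z_{ae}$. Then $\kappa^{-1}(\kappa\Delta)^{-h}\le|y_{ab}|\le1$, and $|\arg(y_{ab}z)|\le(h+1)\alpha$ for all $z\in\mathcal Z$. So $y_{ab}\in\mathcal Y$. The same holds for $y_{ab}=1/z_{ab}$ when $b$ is adjacent to $a$.

Substituting into Kirchhoff's law at $a$ gives (3). At most $\Delta$ components touch $a$, and each has at most $h$ nodes and $h\Delta$ neighbors. Since $|\omega_a(d)|\le1$, the bounds on $\|J_a\|$ and $|\mathcal N_M(a)|$ follow. ∎

### B. Proof of Theorem 2

Define the Hermitian forms
$$Q(\psi)=\sum_d\lambda_d|\psi(d)|^2,\qquad U(\psi)=\Big\|\sum_d\psi(d)I_d\Big\|^2-Q(\psi).$$
By (6), $U$ is positive semidefinite on every subspace contained in $\Psi$. By (1), $\mathbf 1_d=Zc$ for a vector $c$ with at most $\Delta+1$ nonzero entries. The span of $\mathbf 1_d$ and $\mathbf 1_{d'}$ therefore lies in $\Psi$. The Cauchy–Schwarz inequality gives $|U(\mathbf 1_d,\mathbf 1_{d'})|\le\rho\sigma^2$, and so
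$$|U(\psi)|\le\rho\sigma^2\Big(\sum_d|\psi(d)|\Big)^2. \tag{8}$$

*Cells.* Run Algorithm 1. Call $x\in\mathcal V$ a *trunk node* if it has a child $u$ with $|\mathcal D^u|>\Delta m$. The sets $\mathcal D^x$ of trunk nodes are exactly the non-minimal members of $\mathcal F$. Every other node has at most $\Delta^2m$ descendants.

The *cell* of a trunk node $x$ consists of $x$ and the descendants of its non-trunk children. It is a subtree with at most $L$ nodes, and its node set can be read from $\mathcal F$. If there is no trunk node, we take $\mathcal V\cup\{0\}$ as the only cell.

For distinct $a,b$ in one cell, write $V_a-V_b=\sum_d\psi_{ab}(d)I_d$. Then
$$\psi_{ab}=\sum_{f\in\mathcal P^a\setminus\mathcal P^b}z_f\mathbf 1_{\mathcal D^f}-\sum_{f\in\mathcal P^b\setminus\mathcal P^a}z_f\mathbf 1_{\mathcal D^f}, \tag{9}$$
where $\mathcal D^f$ is the set of nodes below line $f$. This vector is supported in the cell and has entries of modulus at most $\kappa L$. By (8),
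$$0\le U(\psi_{ab})\le\delta_0^2,\qquad\text{where }\delta_0=\sqrt\rho\,\sigma\kappa L^2=\frac{\lambda}{4\kappa\sigma}.$$
Note that $\delta_0^2\le\lambda/16$.

*Lines inside a cell.* The two sums in (9) have disjoint supports, and $|\sum z_f|^2\ge\sum|z_f|^2$ because $\alpha<\pi/2$. Hence $Q(\psi_{ab})$ is at least the sum of $Q(\psi_{ee'})$ over the lines $(ee')$ between $a$ and $b$. This is the ordered trend of [1, Theorem 1]. Each of these terms is at least $\lambda>\delta_0^2$.

It follows that, for non-adjacent $a$ and $b$, the weight $\|V_a-V_b\|^2$ strictly exceeds the weight of every line on the path between them. As in [3], the minimum spanning tree of the cell for these weights consists of its true lines.

*The top of a cell.* Let $x$ be a trunk node, and let $B=\mathcal D^u$ be a maximal member of $\mathcal F$ strictly inside $\mathcal D^x$. Let $K$ be what remains of $\mathcal D^x$ after removing all smaller members of $\mathcal F$. Then $K$ contains $x$ and lies in its cell.

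For $b\in K$, let $\mathrm{err}(b)$ be the least value of $\|V_b-P\|$. Here $P$ ranges over combinations of at most $\Delta$ voltages in $B$, with complex coefficients that sum to one. Kirchhoff's law at $u$ gives $\mathrm{err}(x)\le\kappa\sigma$. We claim that $x$ is the unique minimizer of $\mathrm{err}$.

Fix $b\in K\setminus\{x\}$ and such a $P$. Write $V_x-P=\sum_d\psi(d)I_d$. Put $r=\|V_x-P\|$ and $r_0=\mathrm{err}(x)\le r$. The vector $\psi$ is supported in $B$, while $\psi_{bx}$ is supported in $K$, so they are orthogonal for $Q$. Their span lies in $\Psi$, and $U(\psi)\le r^2$. Thus $|U(\psi_{bx},\psi)|\le\delta_0r$, and
$$\|V_b-P\|^2\ge\lambda+r^2-2\delta_0r\ge\lambda+r_0^2-2\delta_0r_0-\delta_0^2>r_0^2.$$
The middle step uses $r^2\ge r_0^2+(r-r_0)^2$. The last step uses $2\delta_0r_0\le\lambda/2$. This proves the claim.

All trunk nodes are now identified. The nesting of their downstream sets gives the lines between them, and the highest one is joined to the root. Together with the lines inside the cells, this is all of $\mathcal T$. ∎

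### C. Proofs of Theorem 4 and Corollary 1

We use two standard inequalities [15]. Suppose a real function of independent variables changes by at most $c_d$ when variable $d$ changes. Then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_d c_d^2)$ (McDiarmid). Next, the average of $N$ adapted variables in $[0,T]$ deviates from the average of their conditional means by more than $x$, in a given direction, with probability at most $\exp(-2Nx^2/T^2)$ (Azuma–Hoeffding). Below, $|\cdot|$ acts entrywise on vectors and matrices, and $\|\cdot\|_2$ is the Euclidean or operator norm.

*Step 1: sensitivity of the currents.* On the set where all $|V_a-1|\le\beta/(1+\beta)$, we have $|1/V_a|\le1+\beta$ and $|1/V_a-1|\le\beta$. The map $V\mapsto\mathbf 1+Z(s/V)^*$ sends this set into itself, because $\varepsilon(1+\beta)=\beta/(1+\beta)$. It is a contraction in the maximum norm, with constant $\varepsilon(1+\beta)^2=\beta$. This gives the unique solution described in Section V.

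Let $s,s'$ differ only at node $d$, by $\upsilon=s_d'-s_d$. Then
$$(I'-I)^*=\frac{s'-s}{V}+\frac{s'(V-V')}{VV'},\qquad V'-V=Z(I'-I).$$
Put $A=(1+\beta)^2\bar s|Z|$. This matrix is symmetric and nonnegative with row sums at most $\beta$, so $\|A\|_2\le\beta$. The identities give $|I'-I|\le(1+\beta)|\upsilon|\mathbf 1_d+A|I'-I|$, and hence
$$|I'-I|\le(1+\beta)|\upsilon|(\mathrm{Id}-A)^{-1}\mathbf 1_d.$$
Using the identities once more,
$$|I'-I-\upsilon^*\mathbf 1_d|\le|\upsilon|\,E\mathbf 1_d,\qquad E=\beta\,\mathrm{Id}+(1+\beta)A(\mathrm{Id}-A)^{-1}. \tag{10}$$
The matrix $E$ is symmetric, and $\|E\|_2\le\beta+(1+\beta)\beta/(1-\beta)=\chi$.

*Step 2: one snapshot.* Define the norm $[\psi]=(1-\Lambda\chi)\big(\sum_d\mu_d|\psi(d)|^2\big)^{1/2}$. Fix $\psi$ with $[\psi]=1$, so that $\bar s\|\psi\|_2\le R$. Put $X=\sum_d\psi(d)I_d$ and $g=E|\psi|$, so that $\|g\|_2\le\chi\|\psi\|_2$. In this step, all expectations are conditional on $\mathcal H_j$.

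By (10), changing $s_d$ by $\upsilon$ changes $X$ by $\psi(d)\upsilon^*$, up to an error of at most $g_d|\upsilon|$. The same is true of $X_d=\mathbb E[X\mid s_d]$. Comparing two independent copies of $s_d$ gives $\mathrm{Var}\,X_d\ge\mu_d(|\psi(d)|-g_d)_+^2$. The centered $X_d$ are projections of $X$ onto mutually orthogonal subspaces. Therefore
$$\mathrm{Var}\,X\ge\sum_d\mu_d\big(|\psi(d)|-g_d\big)_+^2\ge1.$$
The last step is the triangle inequality, together with $\sum_d\mu_dg_d^2\le\Lambda^2\chi^2\sum_d\mu_d|\psi(d)|^2$.

Changing $s_d$ changes $X$ by at most $2\bar s(|\psi(d)|+g_d)$. The squares of these bounds sum to at most $16R^2$. McDiarmid's inequality, applied to the real and imaginary parts, gives $\mathbb E|X-\mathbb EX|^4\le C_1$, where $C_1$ depends only on $R$.

*Step 3: truncation.* The conditional mean of $X$ is uncontrolled. We therefore bound only the lower tail, in the manner of [16]. For $x\in\mathbb C$ let $Y=|X-x|^2$. Then
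$$\mathbb EY=\mathrm{Var}\,X+|\mathbb EX-x|^2\ge1,\qquad\mathbb EY^2\le8(C_1+1)(\mathbb EY)^2.$$
Put $Y'=Y/\mathbb EY\le Y$ and $T=32(C_1+1)/\delta$. Since $\min(Y',T)\ge Y'-Y'^2/T$, we obtain $\mathbb E\min(Y,T)\ge1-\delta/4$. By the Azuma–Hoeffding inequality, for fixed $(\psi,x)$,
$$\frac1N\sum_j|X(j)-x|^2\ge1-\frac\delta2 \tag{11}$$
except with probability $\exp(-N\delta^2/(8T^2))$.

*Step 4: uniformity.* For every $\psi$ and every snapshot, $|\sum_d\psi(d)I_d|\le2R\sqrt n\,[\psi]$. We may thus restrict attention to $|x|\le2R\sqrt n$. The square root of the left side of (11) is $2R\sqrt n$-Lipschitz in $\psi$ and $1$-Lipschitz in $x$.

The set $\Psi$ is a union of at most $n^{3k^2}$ subspaces of complex dimension at most $3k^2$. In each subspace, a net of at most $(C_2R\sqrt n/\delta)^{6k^2+2}$ pairs $(\psi,x)$ with $[\psi]=1$ approximates this square root to within $\delta/4$, where $C_2$ is an absolute constant.

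For the stated $N$, a union bound gives (11) on all the nets with probability at least $1-p_0$. Since $\sqrt{1-\delta/2}-\delta/4\ge\sqrt{1-\delta}$, Theorem 4 follows by homogeneity. ∎

*Proof of Corollary 1.* We always have $\|I_d\|\le(1+\beta)\bar s$, so we may take $\sigma=4\bar s/3$.

For part 1, apply Theorem 4 with every $\mu_d$ replaced by $\mu$ and with $\delta=1/2$. Assumption 2 then holds with $\lambda=(1-\chi)^2\mu/2$, and Theorem 3 applies.

For part 2, take $\lambda=\mu/2$. This fixes $\rho$ in Theorem 2 as a function of $\Delta,\kappa,\alpha$ and $\bar s^2/\mu$. Theorem 4 gives the first condition in (6), with $\lambda_d=(1-\delta)(1-\Lambda\chi)^2\mu_d$.

For the second condition, use $|I_d-s_d^*|\le\beta\bar s$, and apply the Azuma–Hoeffding inequality to the squared deviations of $s_d$ from its conditional means. With $O(\log(n/p_0))$ snapshots this gives, for all $d$ and with the required probability,
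$$\|I_d\|\le(\beta+c_0)\bar s+\sqrt{\mu_d+\delta\bar s^2}.$$
We have $\mu_d\le\bar s^2$ and $\Lambda\le\bar s/\sqrt\mu$, and both $\beta$ and $\chi$ tend to zero with $c_0$. For small enough $c_0$ and $\delta$, depending only on the stated quantities, it follows that $\lambda_d\ge\lambda$ and $\|I_d\|^2\le\lambda_d+\rho\sigma^2$ for all $d$. Theorem 2 now applies. ∎
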